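\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Prop}[The]{Proposition}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}

\begin{document}

\title{A short proof of the uniqueness theorem for a two-parameter extended relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Furuichi's uniqueness theorem for the relative entropy with two real parameters $\alpha\neq\beta$ is proven by applying the additivity axiom to one pair of $2\times n$ arrays and to their transposes. As in the original proof, terms in which the first distribution vanishes are omitted from sums. Continuity is not needed for absolutely continuous pairs. The argument is a two-parameter form of Leinster's proof for the Tsallis relative entropy, and coincides with it when $\beta=1$.

\section{Introduction}

Shannon entropy \cite{Sha} and the relative entropy are each determined, up to a constant factor, by a short list of axioms. For the relative entropy, such a list was given by Hobson \cite{Hob}. A two-parameter extension of Shannon entropy was introduced by Sharma and Taneja \cite{ST} and by Mittal \cite{Mit}, and was found again by Borges and Roditi \cite{BR}. See \cite{San,WS} for characterizations in which the entropy is assumed to be a sum over the outcomes. The corresponding quantity for two probability distributions $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ is
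\begin{equation}\label{form}
D_{\alpha,\beta}(X\|Y)=\frac{M_\alpha(X\|Y)-M_\beta(X\|Y)}{\phi(\alpha,\beta)},\qquad(\alpha\neq\beta),
\end{equation}
where $\phi(\alpha,\beta)$ is a constant and
$$
M_t(X\|Y)\equiv\sum_{j:\,x_j>0}x_j^{t}y_j^{1-t}.
$$
We call $(X,Y)$ {\it absolutely continuous} if $y_j>0$ whenever $x_j>0$. For such a pair, $M_t(X\|Y)$ is finite for every real $t$.

Furuichi's theorem \cite[Theorem 3.1]{Furu2} states that continuity, symmetry and a two-parameter additivity force the form (\ref{form}), with no sum form assumed. His proof, the only earlier one we know for two parameters, has three stages. He solves a functional equation for uniform distributions padded with zeros, passes to rational distributions by subdividing the outcomes, and then approximates real probabilities by rational ones.

Here we replace the three stages by one linear equation for the unknown value at $(X,Y)$. The equation comes from exchanging the two factors of a product distribution, and this idea is not ours. It is applied to uniform distributions in \cite{WS} and to padded uniform distributions in \cite{Furu2}. Leinster \cite{Lei} saw, in the one-parameter case, that applying it to arbitrary distributions finishes the proof at once. Our auxiliary pair $(1,0\|\frac12,\frac12)$ is also his choice. What we add is the observation that his method proves the two-parameter theorem for all real $\alpha\neq\beta$, together with a clarification of the additivity axiom.

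Section 2 recalls the one-parameter results. Section 3 contains the theorem and its whole proof. Section 4, which that proof does not use, examines the axioms. Section 5 compares the proofs.

\section{Review of the one-parameter case}

The Tsallis relative entropy is
$$
D_q^T(X\|Y)\equiv\frac{M_q(X\|Y)-1}{q-1},\qquad(q\neq1).
$$
Furuichi \cite{Furu1} characterized it by continuity, symmetry and an additivity modeled on Hobson's. Gselmann and Maksa \cite{GM} gave a characterization by recursivity, a weak symmetry and a vanishing condition, which needs no regularity for $q\neq0,1$. It rests on a structure theorem for recursive information measures. The shortest proof we know is that of the following result, in which $X\otimes U=(x_iu_j)$ denotes the product distribution.

\begin{The}{\bf (\cite[Theorem 4.1]{Lei})}
Let $q\neq1$, and let $D$ be a real-valued function of absolutely continuous pairs. Then $D$ is a constant multiple of $D_q^T$ if and only if it is invariant under permutations of the outcomes and satisfies
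$$
D(X\otimes U\|Y\otimes V)=D(X\|Y)+M_q(X\|Y)D(U\|V).
$$
\end{The}

None of these results is used below.

\section{Uniqueness theorem for two parameters}

Fix real numbers $\alpha\neq\beta$. This includes the range considered in \cite{Furu2}, where also $0\le\alpha\le1\le\beta$ or $0\le\beta\le1\le\alpha$. We regard an array of probabilities as a distribution by reading it row by row. The axioms of \cite{Furu2} for a function $D$ are the following.

\begin{itemize}
\item[(TR1)] {\it Continuity}: $D(X\|Y)$ is continuous in $(X,Y)$ for each length $n$.
\item[(TR2)] {\it Symmetry}: $D(X\|Y)$ is unchanged when the same permutation is applied to $X$ and $Y$.
\item[(TR3)] {\it Additivity}: Let $(A,B)$ be an absolutely continuous pair of $n\times m$ arrays with row sums $Z=(z_i)$ and $W=(w_i)$. For $z_i>0$, let $A_i$ and $B_i$ be their $i$-th rows divided by $z_i$ and $w_i$, respectively. Then
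\begin{equation}\label{add}
D(A\|B)=D(Z\|W)\,M_\beta(A_i\|B_i)+\sum_{k:\,z_k>0}z_k^{\alpha}w_k^{1-\alpha}D(A_k\|B_k).
\end{equation}
\end{itemize}

Omitting the zero terms from $M_\beta$ and the zero rows from (\ref{add}) is how these sums are evaluated in the proof in \cite{Furu2}. The index $i$ in (\ref{add}) is left free in that paper. We take (TR3) to require (\ref{add}) {\it only when $M_\beta(A_i\|B_i)$ has the same value for all $i$ with $z_i>0$}. The readings ``for some such $i$'' and ``for every such $i$'' both imply this one, so the theorem holds under them as well.

\begin{The}\label{main}
Let $\alpha\neq\beta$, and let $D$ be a real-valued function of absolutely continuous pairs satisfying (TR2) and (TR3). Then, for every such pair,
\begin{equation}\label{result}
D(X\|Y)=c\,\bigl\{M_\alpha(X\|Y)-M_\beta(X\|Y)\bigr\},\qquad
c=\frac{D(1,0\|\frac12,\frac12)}{2^{\alpha-1}-2^{\beta-1}}.
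\end{equation}
\end{The}

{\it Proof}: Put $d=D(1,0\|\frac12,\frac12)$ and
$$
A=\begin{pmatrix}x_1&\cdots&x_n\\0&\cdots&0\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}y_1&\cdots&y_n\\y_1&\cdots&y_n\end{pmatrix}.
$$
The row sums are $(1,0)$ and $(\frac12,\frac12)$. Only the first row counts, and it normalizes to $(X\|Y)$. So (TR3) gives
$$
D(A\|B)=d\,M_\beta(X\|Y)+2^{\alpha-1}D(X\|Y).
$$
The transposed arrays have row sums $X$ and $Y$. Each row with $x_i>0$ normalizes to $(1,0\|\frac12,\frac12)$, for which $M_\beta=2^{\beta-1}$. So (TR3) gives
$$
D(A^{\top}\|B^{\top})=2^{\beta-1}D(X\|Y)+d\,M_\alpha(X\|Y).
$$
The left-hand sides are equal by (TR2). Subtracting and dividing by $2^{\alpha-1}-2^{\beta-1}\neq0$ yields (\ref{result}).
\hfill\qed

\vspace{3mm}

Eq.(\ref{result}) is (\ref{form}) with $\phi(\alpha,\beta)=1/c$. The value $c=0$ gives the zero function, which satisfies all the axioms and has to be read as $\phi=\infty$ in the notation of \cite{Furu2}.

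If $D$ is defined for the remaining pairs too, then (TR1) determines it there. Indeed, put $Y_\varepsilon=(1-\varepsilon)Y+\varepsilon X$ for $0<\varepsilon<1$. The pair $(X,Y_\varepsilon)$ is absolutely continuous, so we may apply (\ref{result}) and let $\varepsilon\to0$. An index with $y_j=0<x_j$ contributes $\varepsilon^{1-t}x_j$ to $M_t(X\|Y_\varepsilon)$. For $\alpha,\beta\le1$ we thus obtain (\ref{result}) at $(X,Y)$, where $M_1=1$. For $\max(\alpha,\beta)>1$, the difference $M_\alpha-M_\beta$ diverges, so a finite continuous extension exists only when $c=0$, and it is then zero.

\section{Properties of the axioms}

We keep $\alpha\neq\beta$ and write $\Delta\equiv M_\alpha-M_\beta$. The first proposition explains our reading of the free index in (TR3).

\begin{Prop}
On absolutely continuous pairs, the following statements hold.
\begin{itemize}
\item[(i)] Every constant multiple of $\Delta$ satisfies (TR2) and (TR3).
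\item[(ii)] Let $\beta\neq1$. If $D$ satisfies (TR2), and satisfies (\ref{add}) for all arrays and every $i$ with $z_i>0$, then $D=0$.
\end{itemize}
\end{Prop}

{\it Proof}:
(i) Symmetry is clear. With sums taken over $z_k>0$, we have $M_t(A\|B)=\sum_k z_k^tw_k^{1-t}M_t(A_k\|B_k)$. Hence
$$
\Delta(A\|B)=\sum_k\bigl(z_k^{\alpha}w_k^{1-\alpha}-z_k^{\beta}w_k^{1-\beta}\bigr)M_\beta(A_k\|B_k)
+\sum_k z_k^{\alpha}w_k^{1-\alpha}\Delta(A_k\|B_k).
$$
When $M_\beta(A_k\|B_k)$ does not depend on $k$, this is (\ref{add}).

(ii) Theorem \ref{main} gives $D=c\Delta$. Take
$$
A=\frac14\begin{pmatrix}2&0\\1&1\\0&0\end{pmatrix},\qquad
B=\frac18\begin{pmatrix}1&1\\1&1\\2&2\end{pmatrix}.
$$
Here $M_\beta(A_1\|B_1)=2^{\beta-1}\neq1=M_\beta(A_2\|B_2)$. Comparing (\ref{add}) for $i=1$ and $i=2$ gives $D(Z\|W)=0$, where $Z=(\frac12,\frac12,0)$ and $W=(\frac14,\frac14,\frac12)$. Since $\Delta(Z\|W)=2^{\alpha-1}-2^{\beta-1}\neq0$, we get $c=0$.
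\hfill\qed

\vspace{3mm}

The second proposition shows that the method needs no convention about zero probabilities, except at two parameter values.

\begin{Prop}
Let $\alpha\neq\beta$ and $\{\alpha,\beta\}\neq\{0,1\}$. Let $D$ be a real-valued function of pairs of strictly positive distributions, satisfying (TR2), and (TR3) for strictly positive arrays. Then $D$ is a constant multiple of $\Delta$.
\end{Prop}

{\it Proof}: Applying (TR3) to the arrays $(x_iu_j)$, $(y_iv_j)$ and to their transposes, and using (TR2), we get
$$
\Delta(U\|V)\,D(X\|Y)=D(U\|V)\,\Delta(X\|Y).
$$
It suffices to find one strictly positive pair with $\Delta(U\|V)\neq0$. For $U=(\frac{1+s}{2},\frac{1-s}{2})$ and $V=(\frac12,\frac12)$ with $|s|<1$, we have
$$
M_t(U\|V)=\frac{(1+s)^t+(1-s)^t}{2}=1+\binom t2s^2+\binom t4s^4+\cdots.
$$
Suppose that $\Delta(U\|V)=0$ for all such $s$. The coefficient of $s^2$ gives $\alpha(\alpha-1)=\beta(\beta-1)$, so $\alpha+\beta=1$. Moreover $\alpha(\alpha-1)\neq0$, because $\{\alpha,\beta\}\neq\{0,1\}$. The coefficient of $s^4$ then gives $(\alpha-2)(\alpha-3)=(\beta-2)(\beta-3)$, so $\alpha+\beta=5$, a contradiction.
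\hfill\qed

\vspace{3mm}

The exception is necessary. On strictly positive pairs we have $M_0=M_1=1$, so $\Delta=0$ when $\{\alpha,\beta\}=\{0,1\}$. Yet on these pairs the Shannon entropy of $X$ satisfies all three axioms for $(\alpha,\beta)=(1,0)$, and that of $Y$ does so for $(\alpha,\beta)=(0,1)$.

\section{Conclusion}

For $\alpha\neq\beta$ and each absolutely continuous pair, the uniqueness theorem follows from two instances of additivity, one permutation and a subtraction. Compared with \cite{Furu2}, the proof needs no auxiliary function of integers, no subdivision of rational distributions and no rational approximation. It also expresses $\phi(\alpha,\beta)$ through a single value of $D$.

The proof avoids a difficulty in \cite{Furu2} as well. There, the rational distributions are $z_i=l_i/\sum_kl_k$ and $w_i=m_i/\sum_km_k$, and the free index is removed at the end by taking all $l_i$ equal and all $m_i$ equal. This makes both distributions uniform, so that step, as written, does not reach a general rational pair. In the arrays of Section 3, the normalized rows that count are identical, and the free index plays no part.

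Compared with \cite{Lei}, the proof covers two parameters with no additional step. For $\beta=1$ it is Leinster's proof written with arrays, and we claim no further simplification of that case.

\end{document}
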